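\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\qedd}{\hfill$\square$}
\begin{document}

\begin{center}
{\large\bf ELIMINATING THE BASELINE HAZARD AND THE CENSORING\\[2pt]
FROM THE COX PROPORTIONAL HAZARDS CURE MODEL}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
The baseline hazard does not cancel from the likelihood of the Cox proportional hazards (PH) cure model, and under random censoring even the distribution of the ranks depends on it. We give a randomized reduction of the data that removes both the baseline hazard and the censoring distribution. We assume bounded covariates, a compact parameter set, a continuous cumulative baseline hazard, and censoring that is independent given the covariates. Given a vanishing pilot fraction of the sample, the reduced data follow an explicit distribution that involves only the regression parameters. The expected total variation error is smaller than every power of the sample size $n$, uniformly over the model. This yields confidence intervals with at least their nominal coverage for every $n\ge27$, with no assumption on follow-up or identifiability. Suppose further that the covariates are nondegenerate and all receive some follow-up, and that the true parameter is interior with a nonzero latency effect. Then the intervals are asymptotically as short as efficient Wald intervals in two settings: a cumulative hazard that is bounded over the follow-up, and sufficient follow-up with a condition on the smallest relative risks. In both, the variance of the new score, divided by $n$, converges to the efficient information. The reduction and the intervals also apply to the Cox and proportional odds models.
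\end{quotation}

\section{Introduction}

Kuk and Chen (1992) introduced the Cox PH cure model together with a marginal likelihood, modelled on that of Kalbfleisch and Prentice (1973), which was meant to eliminate the baseline hazard. Such a likelihood is the probability of the observed ranks when subjects are withdrawn only at failure times, by a known rule (progressive Type II censoring). Under ordinary censoring, that probability depends on the unknown cumulative hazard at the censoring times. Later authors estimated the baseline hazard instead, by the EM algorithm (Peng and Dear, 2000; Sy and Taylor, 2000).

The resulting inference is asymptotic. Fang, Li and Sun (2005) and Lu (2008) proved asymptotic normality under conditions at the end of the follow-up, which are discussed by Musta, Patilea and Van Keilegom (2022). The SMCURE package (Cai et al., 2012) uses the bootstrap. Mohammad, Hirose, Surya and Yao (2019) sought to use the profile likelihood as an ordinary likelihood, whose score has the efficient information as its variance. Their obstacle is that the profiled hazard is an implicit function of the whole sample. A profile likelihood resembles an ordinary one only in the limit (Murphy and van der Vaart, 2000).

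Refinements of first order theory include the second order expansions of Cheng and Kosorok (2008) and, for the Cox model, the Bartlett adjustment of Gu and Zheng (1993). Pierce and Bellio (2015) point out that, even for the Cox model, more accurate $p$-values call for a model of the censoring. They substitute a progressive Type II reference scheme as an approximation. The finite-sample logrank test of ter Schure et al.\ (2024) relies on the cancellation of the baseline hazard within a risk set, which fails in the cure model.

In this paper we ask whether censored data contain an ordinary parametric likelihood for the regression parameters that carries the efficient information. We construct one by converting the actual censoring into a known reference scheme. Each failure is kept with a probability chosen so that the weighted risk set has a composition fixed in advance. This composition changes only after prescribed numbers of retained failures. Only the ordered covariate cells of the retained failures are recorded.

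Our contribution has three parts. All assume bounded covariates, a compact parameter set, a continuous cumulative baseline hazard and conditionally independent censoring.
\begin{enumerate}
\item Given two pilot samples, the recorded sequence has an explicit parametric law, up to an expected total variation error that is $O(n^{-b})$ for every $b$. The bound is uniform over the parameters, the baseline hazard and the joint law of covariates and censoring (Theorems 1 and 2).
\item The resulting confidence intervals have at least their nominal coverage for every $n\ge27$ (Theorem 3(i)).
\item Under the identifiability and follow-up conditions A1--A4, no information is lost asymptotically (Theorems 3 and 4). These conditions allow an unbounded cumulative hazard.
\end{enumerate}
We know of no earlier reduction of this kind for a cure or transformation model.

Several ingredients are classical. They are life testing with replacement (Epstein, 1954), thinning (Lewis and Shedler, 1979), calibration weights (Deville and S\"arndal, 1992) and two-stage sampling (Stein, 1945). We also maximize over a preliminary confidence set, as in Berger and Boos (1994). Romano and Wolf (2000) combined finite-sample validity with efficiency for a bounded mean by maximizing over a nonparametric set of distributions; here only a finite-dimensional maximization remains. The asymptotic information in the ranks of a transformation model was studied by Bickel and Ritov (1997).

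Section 2 describes the model. Section 3 gives the construction and the theorems, Section 4 treats a two-arm trial, and Section 5 discusses limitations. The longer proofs are in the Supplementary Material.

\section{Cox PH Cure Model}

The covariate $Z$ lies in a known compact set $\mathcal Z\subset[0,1]^p$. Put $W=(1,Z')'$. A subject is susceptible with probability $\pi=e^{b'W}/(1+e^{b'W})$ and then has relative risk $r=e^{\beta'Z}$. The parameter $\theta=(b,\beta)$ lies in a compact set $\Theta\subset\mathbb R^d$; coefficients known to be zero are omitted. The failure time $T^*$ is infinite for a cured subject, and
\begin{equation}\label{model}
P(T^*>t\mid Z=z)=\exp\{-A(\Lambda(t),z;\theta)\},\qquad A(s,z;\theta)=\int_0^s a(u,z;\theta)\,du,
\end{equation}
where
\begin{equation}\label{cure}
e^{-A(s,z;\theta)}=1-\pi+\pi e^{-rs},\qquad a(s,z;\theta)=\frac{r}{1+\exp(rs-b'W)}.
\end{equation}
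The cumulative baseline hazard $\Lambda:[0,\infty)\to[0,\infty]$ is continuous and nondecreasing, with $\Lambda(0)=0$. It may reach infinity at a finite time. The censoring time $C$ is finite and independent of $T^*$ given $Z$. The law of $(Z,C)$ is otherwise arbitrary.

Most of our results hold for any model (\ref{model}) with the following two properties.

\textbf{M1:} The function $a$ is positive and infinitely differentiable in $(s,z,\theta)$, for $s\ge0$, $z\in[0,1]^p$ and $\theta$ in a neighbourhood of $\Theta$.

\textbf{M2:} For some $\xi>0$, the map $z\mapsto a(s,z;\theta)$ extends holomorphically to the points of $\mathbb C^p$ within sup-distance $\xi$ of $[0,1]^p$. It is bounded there by $\bar a(s)$ for all $\theta\in\Theta$, and
$$M=\sup_{\theta\in\Theta}\int_0^\infty\bar a(s)\sup_{z\in\mathcal Z}e^{-A(s,z;\theta)}\,ds<\infty.$$

Section S5 verifies these for the cure model, the Cox model ($a=r$) and the proportional odds model ($a=r/(1+rs)$). They are assumed throughout.

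The proofs use the time scale $s=\Lambda(t)$. Let $X^*\in(0,\infty]$ have hazard $a(s,Z;\theta)$. We may take $T^*=\inf\{t:\Lambda(t)\ge X^*\}$ if $X^*<\infty$, and $T^*=\infty$ otherwise. Replacing $(T^*,C)$ by $(X^*,\Lambda(C))$ preserves the observed failures, their order and their risk sets.

\section{Estimation}

We observe $n\ge27$ independent copies of $(T,\delta,Z)$, where $T=\min(T^*,C)$ and $\delta=1\{T^*\le C\}$. Put
$$m=\lfloor n^{2/3}\rfloor,\qquad N=n-2m,\qquad g=\lceil m^{2/3}\rceil,\qquad \gamma=g/m,\qquad k=\lceil\log n\rceil.$$
Split the sample into two \emph{pilots} of size $m$ and a \emph{main sample} of size $N$. All choices below are made by fixed measurable rules.

\subsection{The Thinning Algorithm}

Divide $[0,1]^p$ into $k^p$ congruent cubes. Their nonempty intersections with $\mathcal Z$ are the \emph{cells} $D_1,\dots,D_L$. Let $\varphi(z)\in\mathbb R^q$ list the monomials of degree at most $k$, including the constant. Both $L$ and $q$ are $O((\log n)^p)$.

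Let $R$ be a set of subjects from a subsample of size $n'$, and let $\mu$ be a measure on $\mathcal Z$. We say that $R$ \emph{can be balanced to} $\mu$ if there are $w_i\in[0,1]$ with
\begin{equation}\label{bal}
\frac1{n'}\sum_{i\in R:\,Z_i\in D_l}w_i\varphi(Z_i)=\int_{D_l}\varphi\,d\mu,\qquad l=1,\dots,L.
\end{equation}
The \emph{balancing weights} are the solution of least Euclidean norm. If a set can be balanced, so can every larger set.

\noindent\textbf{The design step.} Let $t_0=0$, and let $t_j$ be the $\lceil jm/k\rceil$th smallest observed time in the first pilot, $j=1,\dots,k$. Take the measure that gives mass $1/m$ to the covariate of each first-pilot subject with $T\ge t_j$. Reduce it slightly, as described in Lemma 1 (Section S1), and call the result $\mu_j$. The reduction ensures that the moments of $\mu_j$ can still be matched after any $g$ subjects are deleted.

\noindent\textbf{The quota step.} At each failure of the second pilot in $(t_{j-1},t_j]$, balance that pilot's risk set to $\mu_j$. Note the weight of the failing subject, taking it to be zero if balancing is impossible. Let $me_j$ be the sum of these weights, and put
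$$K_j=\lfloor N(e_j-\gamma)_+\rfloor,\qquad K=K_1+\dots+K_k\le N.$$

\noindent\textbf{The thinning step.} Go through the failures of the main sample in order, starting in stage 1 and skipping stages with $K_j=0$. At a failure in stage $j$, balance the current risk set to $\mu_j$. Retain the failure with probability equal to the weight of the failing subject, and if it is retained, record its cell. Stage $j$ ends when $K_j$ failures have been retained in it.

The output is the recorded sequence $Y\in\{1,\dots,L\}^K$. If balancing becomes impossible, or the failures run out before the last quota is filled, we put $Y=\dagger$. The algorithm uses neither $\theta$ nor the form of $a$.

\subsection{The Likelihood}

Define
$$a_{jl}(s;\theta)=\int_{D_l}a(s,z;\theta)\,\mu_j(dz),\qquad a_j=\sum_la_{jl}.$$
The \emph{reference process} is the marked point process on $[0,\infty)$ in which, during stage $j$, points with mark $l$ arrive with intensity $Na_{jl}(s;\theta)$. Stage $j$ ends at its $K_j$th point. Let $j(i)$ be the stage of the $i$th point. The sequence of marks has probability
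\begin{equation}\label{lik}
Q_\theta(y)=\int_{0=u_0<u_1<\dots<u_K}\prod_{i=1}^K Na_{j(i)y_i}(u_i;\theta)
\exp\Big\{-N\int_{u_{i-1}}^{u_i}a_{j(i)}(s;\theta)\,ds\Big\}\,du_1\cdots du_K .
\end{equation}
Any remaining mass is assigned to $\dagger$. Given the pilots, $Q_\theta$ is a known parametric family, and it can be simulated directly.

Let $\omega(s,\theta)$ be the largest error, over the cells, in the best uniform approximation of $a(s,\cdot\,;\theta)$ on a cell by a polynomial of degree at most $k$. Define the known constant
$$\eta_n=2n\sup_{\theta\in\Theta}\int_0^\infty \omega(s,\theta)\sup_{z\in\mathcal Z}e^{-A(s,z;\theta)}\,ds.$$
For categorical covariates, $\mathcal Z\subset\{0,1\}^p$, every cell is a single point and $\eta_n=0$. In general, apply Cauchy's estimate along complex lines through the centre of a cube. When $k\xi\ge1$ this gives $\omega\le2\bar a(s)(2k\xi)^{-k-1}$. Hence
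\begin{equation}\label{eta}
\eta_n\le4nM(2k\xi)^{-k-1}=O(n^{-b})\quad\text{for every }b>0.
\end{equation}

\noindent\textbf{Theorem 1:} \emph{For every $\theta\in\Theta$, every $\Lambda$ and every $G\subset\{1,\dots,L\}^K$,}
$$P(Y\in G\mid\text{pilots})\le Q_\theta(G)+\eta_n.$$
\emph{This also holds conditionally on all covariates and censoring times of the main sample.}

\noindent\textbf{Proof:} Condition on these variables and work on the $s$ scale. Let $R(s)$ be the risk set and $Y_s$ the sequence recorded by time $s$. Let $\zeta$ be the first time at which the last quota is filled or the risk set cannot be balanced. Risk sets decrease, so nothing is retained after $\zeta$.

The weights depend only on the risk set and the stage, so they are predictable. Before $\zeta$, retained failures in cell $l$ therefore have intensity
$$\lambda_l(s)=\sum_{i\in R(s):\,Z_i\in D_l}w_i(s)\,a(s,Z_i;\theta).$$
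By (\ref{bal}), the weighted risk set and $N\mu_j$ have the same mass on $D_l$, and they give the same integral over $D_l$ to every polynomial of degree at most $k$. Thus $\sum_l|\lambda_l-Na_{jl}|\le2\omega(s,\theta)|R(s)|$. Since $E|R(s)|\le N\sup_ze^{-A(s,z;\theta)}$,
\begin{equation}\label{err}
E\int_0^\zeta\sum_l|\lambda_l(s)-Na_{jl}(s;\theta)|\,ds\le\eta_n ,
\end{equation}
where $j$ is the current stage.

Let $F(s,y)\in[0,1]$ be the probability that the reference process ends in $G$, given that it has produced the marks $y$ by time $s$. If $y$ has length $K$, then $F(s,y)=1\{y\in G\}$. For shorter $y$, write $yl$ for $y$ followed by $l$. Conditioning on the next point gives
$$\partial_sF(s,y)+\sum_lNa_{jl}(s;\theta)\{F(s,yl)-F(s,y)\}=0.$$
Compensating the jumps of $F(s,Y_s)$, we obtain
$$EF(s\wedge\zeta,Y_{s\wedge\zeta})=Q_\theta(G)+E\int_0^{s\wedge\zeta}\sum_l(\lambda_l-Na_{jl})\{F(u,Y_ul)-F(u,Y_u)\}\,du .$$
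By (\ref{err}), the right side is at most $Q_\theta(G)+\eta_n$. The left side is at least the probability that the algorithm finishes by time $s$ with $Y\in G$. Let $s\to\infty$. \qedd

Theorem 1 suffices for valid tests, provided that we never reject when $Y=\dagger$. The next theorem shows that this outcome is rare under every distribution in the model. Write $d_{TV}$ for the largest difference between the probabilities that two laws give to an event.

\noindent\textbf{Theorem 2:} \emph{For every $b>0$, uniformly over $\theta\in\Theta$, $\Lambda$ and the law of $(Z,C)$,}
$$P(Y=\dagger)=O(n^{-b}),\qquad E\,d_{TV}\big\{P(Y\in\cdot\mid\text{pilots}),\,Q_\theta\big\}=O(n^{-b}).$$

The proof is in Section S2.

\noindent\textbf{Remark:} Take any test statistic based on $Y$, and let $p_\theta$ be its randomized $p$-value under $Q_\theta$. The region $\{\theta:Y=\dagger\text{ or }p_\theta>\alpha-\eta_n\}$ has coverage at least $1-\alpha$ by Theorem 1. By Theorem 2 its coverage is at most $1-\alpha+O(n^{-b})$ for every $b$, uniformly over the model.

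\subsection{Score Functions and Confidence Intervals}

We now construct an interval for $c'\theta$, where $c\ne0$ and the level is $1-\alpha\in(0,1)$. This covers a single coefficient and the log odds of cure at any covariate value.

\noindent\textbf{A preliminary set.} From the first pilot, form the residuals
$$U_l(t;\theta,\Lambda)=\frac1m\sum_{i:\,Z_i\in D_l}\big[\delta_i1\{T_i\le t\}-A(\Lambda(T_i\wedge t),Z_i;\theta)\big].$$
Let $\tilde\Theta$ be the set of $\theta\in\Theta$ for which some continuous cumulative hazard $\Lambda$ satisfies
\begin{equation}\label{pre}
\sum_l\sup_tU_l(t;\theta,\Lambda)^2\le\frac{4k}{\alpha m}.
\end{equation}
If this set is nonempty, choose $\tilde\theta\in\tilde\Theta$.

\noindent\textbf{An estimator from the first $J$ stages.} Fix $J\le k$. For $v\in[0,\infty)^J$, define $\sigma_j=\sigma_j(\theta,v)$ and $M_{jl}$ by
\begin{equation}\label{sig}
\sigma_0=0,\qquad\int_{\sigma_{j-1}}^{\sigma_j}a_j(s;\theta)\,ds=v_j,\qquad
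M_{jl}(\theta,\sigma)=\int_{\sigma_{j-1}}^{\sigma_j}a_{jl}(s;\theta)\,ds,
\end{equation}
with $\sigma_j=\sigma_{j-1}$ if $v_j=0$. Put $\bar v_j=K_j/N$ and $\tilde\sigma=\sigma(\tilde\theta,\bar v)$.

Delete the empty stages. At $(\tilde\theta,\tilde\sigma)$, regress $\partial_\theta\log M_{jl}$ on the derivatives $\partial_{\sigma_i}\log M_{jl}$, by least squares over the pairs $(j,l)$ with weights $M_{jl}$. Let $H_{jl}\in\mathbb R^d$ be the residuals, with $H_{jl}=0$ where $M_{jl}=0$. Let $N_{jl}$ count the marks $l$ recorded in stage $j$. With sums over $j\le J$ and all $l$, define
$$I_n=\sum H_{jl}H_{jl}'M_{jl}(\tilde\theta,\tilde\sigma),\qquad S=\sum H_{jl}N_{jl},\qquad
\Phi(\theta,v)=\sum H_{jl}M_{jl}(\theta,\sigma(\theta,v)).$$
Let $\hat\theta_J$ be the result of $n$ iterations, starting at $\tilde\theta$, of
\begin{equation}\label{newton}
\theta\longmapsto\theta+I_n^{-1}\{S/N-\Phi(\theta,\bar v)\}.
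\end{equation}
If any step is undefined or leaves $\Theta$, put $\hat\theta_J=\tilde\theta$.

\noindent\textbf{The interval.} Define
\begin{equation}\label{width}
\Delta_J=\inf\Big\{\Delta\ge0:\ \sup_{\theta\in\tilde\Theta}Q_\theta\big(Y\ne\dagger,\ |c'(\hat\theta_J-\theta)|>\Delta\big)\le\alpha-\frac\alpha k-\eta_n\Big\},
\end{equation}
with $\inf\emptyset=\infty$. Let $\hat J$ minimize $\Delta_J$. Both $\hat J$ and $\Delta_{\hat J}$ depend only on the pilots. We report
\begin{equation}\label{ci}
\big[c'\hat\theta_{\hat J}-\Delta_{\hat J},\ c'\hat\theta_{\hat J}+\Delta_{\hat J}\big],
\end{equation}
or the whole line if $\tilde\Theta$ is empty or $Y=\dagger$.

\subsection{Coverage and Asymptotic Efficiency}

Let $(\theta_0,\Lambda_0)$ be the true value. Put
$$\nu_s(dz)=P\{\Lambda_0(T)\ge s,\ Z\in dz\},\qquad \rho(ds,dz)=a(s,z;\theta_0)\,\nu_s(dz)\,ds,$$
$$\dot\ell=\partial_\theta\log a,\qquad\kappa=\partial_s\log a,\qquad Bh(s,z)=h(s)+\kappa(s,z)\int_0^sh.$$
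Consider the path $\theta_0+\epsilon u$, $d\Lambda_\epsilon=\{1+\epsilon h(\Lambda_0)\}d\Lambda_0$. Its observed-data score is the counting process martingale integral of $u'\dot\ell+Bh$, and it is orthogonal to the scores for the law of $(Z,C)$. The efficient information $I^*$ is therefore given by
$$u'I^*u=\inf_{h\text{ bounded}}\int(u'\dot\ell+Bh)^2\,d\rho.$$
We work with this projection. We do not use the closed form of Mohammad et al.\ (2019), which is obtained with the EM weights held fixed.

Restricting the integral to $s\le\bar s$ defines $I(\bar s)$, the efficient information when follow-up stops at $\Lambda_0=\bar s$. It is nondecreasing in $\bar s$.

\underline{Assumptions:}

\textbf{A1:} There is a $\tau$ with $0<\Lambda_0(\tau)<\infty$ and $P(C\ge\tau\mid Z)>0$ almost surely.

\textbf{A2:} $\theta_0$ is interior to $\Theta$. If $\theta\in\Theta$, $s'>0$ and a function $\chi$ satisfy $A(\chi(s),Z;\theta)=A(s,Z;\theta_0)$ on $[0,s']$ almost surely, then $\theta=\theta_0$.

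\textbf{A3:} $I(\Lambda_0(\tau))$ is invertible.

\textbf{A4:} One of the following holds.
\begin{enumerate}
\item[(a)] $\Lambda_0(C)$ is a bounded random variable.
\item[(b)] The model is the cure model, and $P\{\Lambda_0(C)=\infty\mid Z\}$ is bounded away from zero. Moreover $P(r_*<r\le2r_*)>0$, where $r=e^{\beta_0'Z}$ and $r_*$ is its essential infimum.
\item[(c)] The model is the Cox model.
\end{enumerate}

In the cure model, A2 and A3 follow from A1 if $\theta_0$ is interior, $\mathrm{Var}(Z)$ is nonsingular and $\beta_0\ne0$ (Section S5). Case (b) is sufficient follow-up with a continuous latency distribution. Its condition on $r$ holds whenever $r$ has no atom at $r_*$.

Call $\bar s$ \emph{admissible} if $\Lambda_0(\tau)\le\bar s<\infty$ and $P\{\Lambda_0(T)\ge\bar s\}>0$. Let $V$ be the infimum of $c'I(\bar s)^{-1}c$ over admissible $\bar s$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ point of the standard normal law.

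\noindent\textbf{Theorem 3:}
\begin{enumerate}
\item[(i)] \emph{For every $n\ge27$, every $\theta_0\in\Theta$, every $\Lambda_0$ and every law of $(Z,C)$, the interval (\ref{ci}) contains $c'\theta_0$ with probability at least $1-\alpha$. None of A1--A4 is needed.}
\item[(ii)] \emph{Under A1--A3, for every $\epsilon>0$, its half-width is at most $(z_{\alpha/2}V^{1/2}+\epsilon)/\sqrt n$ with probability tending to one.}
\item[(iii)] \emph{Under A1--A4, $V=c'(I^*)^{-1}c$. The interval is then asymptotically no longer than the Wald interval based on an efficient estimator and the true efficient information.}
\end{enumerate}

The proof is in Section S3.

\noindent\textbf{Theorem 4:} \emph{In the cure model under A1--A4,}
$$\frac1n\,\mathrm{Var}_{Q_{\theta_0}}\big\{\partial_\theta\log Q_\theta(Y)|_{\theta=\theta_0}\big\}\stackrel{P}{\longrightarrow}I^*.$$

The proof is in Section S4. Thus the efficient information is the limiting variance, per subject, of the score of a likelihood that contains no unknown function.

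\section{Application to a Two-Arm Trial}

Let $Z\in\{0,1\}$, so that the cells are the arms and $\eta_n=0$. Suppose that $m_{jz}$ first-pilot subjects of arm $z$ are at risk at $t_j$. We may take $\mu_j(\{z\})=(m_{jz}-g)_+/m$. Put $n_{jz}=N\mu_j(\{z\})$.

A failure in arm $z$ during stage $j$ is retained with probability $n_{jz}/R_z$, where $R_z$ is the number then at risk in that arm. The retained failures behave like those of a life test that keeps $n_{jz}$ subjects under observation and replaces each loss by a survivor of the same age. While $R_z\ge n_{jz}$, censoring has no effect on them. With $S_z(s)=1-\pi_z+\pi_ze^{-r_zs}$, the likelihood (\ref{lik}) is
$$\int_{0=u_0<u_1<\dots<u_K}\prod_{i=1}^K n_{j(i)y_i}\,a(u_i,y_i;\theta)\prod_{z=0}^1\Big\{\frac{S_z(u_i)}{S_z(u_{i-1})}\Big\}^{n_{j(i)z}}du_1\cdots du_K.$$
This is an integral of the Kuk--Chen type for the reference scheme.

In the Cox model the integral can be evaluated. The marks are independent Bernoulli variables with odds $e^\beta n_{j1}/n_{j0}$. Theorem 1 then gives a logrank-type test whose level is guaranteed under arbitrarily unequal censoring.

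\section{Discussion}

The algorithm does not depend on the model, so one sequence $Y$ serves for every model satisfying M1 and M2. Each such model becomes a parametric hypothesis about the law of $Y$. The coverage guarantee persists when short follow-up leaves the cure fraction weakly identified or unidentified.

The results have limits. The method is randomized and splits the sample. Its tuning constants were chosen for the proofs, and we have not studied its power or computational cost at moderate $n$. The proof of Theorem 1 applies to any measures and quotas fixed independently of the main sample, so other choices keep the level. Atoms in the baseline hazard are excluded. In the cure model we do not claim efficiency when $\beta_0=0$. When A4 fails, we prove only the bound in Theorem 3(ii).

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
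\item Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\item Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
\item Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. In \emph{Festschrift for Lucien Le Cam}. Springer.
\item Cai, C., Zou, Y., Peng, Y. and Zhang, J. (2012). smcure: An R-package for estimating semiparametric mixture cure models. \emph{Comput. Methods Programs Biomed.} 108, 1255--1260.
\item Cheng, G. and Kosorok, M. R. (2008). Higher order semiparametric frequentist inference with the profile sampler. \emph{Ann. Statist.} 36, 1786--1818.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.
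\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.
\item Epstein, B. (1954). Truncated life tests in the exponential case. \emph{Ann. Math. Statist.} 25, 555--564.
\item Fang, H.-B., Li, G. and Sun, J. (2005). Maximum likelihood estimation in a semiparametric logistic/proportional-hazards mixture model. \emph{Scand. J. Statist.} 32, 59--75.
\item Gu, M. and Zheng, Z. (1993). On the Bartlett adjustment for the partial likelihood ratio test in the Cox regression model. \emph{Statist. Sinica} 3, 543--555.
\item Kalbfleisch, J. D. and Prentice, R. L. (1973). Marginal likelihoods based on Cox's regression and life model. \emph{Biometrika} 60, 267--278.
\item Kuk, A. Y. C. and Chen, C.-H. (1992). A mixture model combining logistic regression with proportional hazards regression. \emph{Biometrika} 79, 531--541.
\item Lewis, P. A. W. and Shedler, G. S. (1979). Simulation of nonhomogeneous Poisson processes by thinning. \emph{Naval Res. Logist. Quart.} 26, 403--413.
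\item Lu, W. (2008). Maximum likelihood estimation in the proportional hazards cure model. \emph{Ann. Inst. Statist. Math.} 60, 545--574.
\item Mohammad, K. A., Hirose, Y., Surya, B. and Yao, Y. (2019). Efficient estimation for the Cox proportional hazards cure model. arXiv:1905.08424.
\item Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. \emph{J. Amer. Statist. Assoc.} 95, 449--465.
\item Musta, E., Patilea, V. and Van Keilegom, I. (2022). A presmoothing approach for estimation in the semiparametric Cox mixture cure model. \emph{Bernoulli} 28, 2689--2715.
\item Peng, Y. and Dear, K. B. G. (2000). A nonparametric mixture model for cure rate estimation. \emph{Biometrics} 56, 237--243.
\item Pierce, D. A. and Bellio, R. (2015). Beyond first-order asymptotics for Cox regression. \emph{Bernoulli} 21, 401--419.
\item Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.
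\item Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16, 243--258.
\item Sy, J. P. and Taylor, J. M. G. (2000). Estimation in a Cox proportional hazards cure model. \emph{Biometrics} 56, 227--236.
\item ter Schure, J., P\'erez-Ortiz, M. F., Ly, A. and Gr\"unwald, P. (2024). The anytime-valid logrank test. \emph{New England J. Statist. Data Sci.} 2, 190--214.
\item van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23, 1779--1801.
\end{list}}

\newpage
\begin{center}{\large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Below, $C_0$ and $c_0$ denote positive constants that do not depend on $n$ and may change from line to line. We write $\mathbb P_m$ for the empirical measure of the first pilot.

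\section{Lemma with Proof}

Let $\mathcal H$ be the class of sets $\{T\in\mathcal I,\ \delta\in\mathcal D,\ Z\in D_l,\ f(Z)>0\}$. Here $\mathcal I$ is an interval, $\mathcal D\subset\{0,1\}$, $l\le L$, and $f$ is a polynomial of degree at most $k$.

\noindent\textbf{Lemma 1:} \emph{For each $j$, the first pilot determines a measure $\mu_j$ with the following properties.}
\begin{enumerate}
\item[(i)] \emph{$0\le\mu_j\le\mathbb P_m(T\ge t_j,Z\in\cdot)$, and the masses of these two measures differ by at most $(q+1)\gamma$ on each cell.}
\item[(ii)] \emph{If the empirical measure of another subsample is within $\gamma$ of $\mathbb P_m$ on $\mathcal H$, then its subjects with $T\ge t_j$ can be balanced to $\mu_j$.}
\end{enumerate}

\noindent\textbf{Proof:} The argument follows the usual proof of the centerpoint theorem. Fix a cell. Let $G$ be the set of first-pilot subjects in it with $T\ge t_j$. For $F\subset G$ with $|F|\le g$, put
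$$\mathcal C_F=\Big\{\frac1m\sum_{i\in G\setminus F}w_i\varphi(Z_i):\ 0\le w_i\le1,\ \sum_iw_i\ge|G|-(q+1)g\Big\}.$$
These are finitely many convex subsets of $\mathbb R^q$. Any $q+1$ of them have a common point: give weight zero to the union of the deleted sets and weight one to the rest. By Helly's theorem, all of them have a common point $x$. Represent $x$ as a member of $\mathcal C_\emptyset$, and let $\mu_j$ give mass $w_i/m$ to $Z_i$. Doing this in each cell proves (i).

For (ii), let $G'$ be the corresponding set in the other subsample, which has size $n'$. Given $u\in\mathbb R^q$, let $F$ contain the $g$ members of $G$ with the largest values of $u'\varphi(Z_i)$, or all of $G$ if $|G|<g$. Since $x\in\mathcal C_F$,
\begin{align*}
u'x&\le\frac1m\sum_{i\in G\setminus F}\{u'\varphi(Z_i)\}_+
=\int_0^\infty\Big(\frac{\#\{i\in G:u'\varphi(Z_i)>y\}}m-\gamma\Big)_+dy\\
&\le\int_0^\infty\frac{\#\{i\in G':u'\varphi(Z_i)>y\}}{n'}\,dy=\frac1{n'}\sum_{i\in G'}\{u'\varphi(Z_i)\}_+ .
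\end{align*}
The last expression is the support function of the compact convex set $\{\sum_{i\in G'}w_i\varphi(Z_i)/n':0\le w_i\le1\}$. Hence $x$ belongs to that set, which is (\ref{bal}). \qedd

\section{Theorem 2 with Proof}

Write $(\theta_0,\Lambda_0)$ for the true value, and put
$$s_j=\Lambda_0(t_j),\qquad v_j^0=\int_{s_{j-1}}^{s_j}a_j(s;\theta_0)\,ds.$$
We define three events. The probability of each complement will be $O(n^{-b})$ for every $b$, uniformly over the model.

\noindent\textbf{Empirical measures.} The first event is that the empirical measure of each of the three subsamples is within $\gamma/2$ of $P$ on $\mathcal H$. This class picks out at most $C_0L(n+1)^{q+2}$ subsets of $n$ points. By the Vapnik--Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), the complement has probability at most
$$C_0L(n+1)^{q+2}\exp(-m\gamma^2/128).$$
This is small enough, because $m\gamma^2\ge m^{1/3}$. On this event, Lemma 1 shows that every risk set at a time $s\le s_j$ can be balanced to $\mu_j$, in both the second pilot and the main sample.

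\noindent\textbf{Martingales.} Let $X(s)$ be the cumulative weight noted in the quota step (with $n'=m$), or the number of retained failures in the thinning step (with $n'=N$). Its jumps lie in $[0,1]$, and $X\le n'$. Given the earlier subsamples, it has a continuous compensator $\tilde X$, and the predictable variation of $X-\tilde X$ is at most $\tilde X$.

A martingale with jumps bounded by one and predictable variation at most $v$ reaches $x>0$ with probability at most $\exp\{-x^2/(2x+2v)\}$ (van de Geer, 1995, Lemma 2.1). Stop when $\tilde X$ reaches $2n'$; by then $|X-\tilde X|$ is already at least $n'$. This gives
$$P\Big(\sup_s|X(s)-\tilde X(s)|>\gamma n'/16\Big)\le2\exp(-c_0n'\gamma^2).$$
The second event is that neither process has such a deviation.

\noindent\textbf{Approximation.} Integrate the absolute difference between the intensity of $X$ and $n'a_j(s;\theta_0)$ over the times at which the step is running and balancing is possible. By the argument for (\ref{err}), the result has mean at most $\eta_n$. The third event is that it is at most $\gamma n'/16$ for both processes. Its complement has probability at most $C_0\eta_n$, and (\ref{eta}) applies.

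On the intersection of the three events,
\begin{equation}\label{quota}
|e_j-v_j^0|\le\gamma/4\quad\text{for all }j.
\end{equation}
We claim that, on this intersection, stage $j$ of the thinning step ends by time $s_j$. Suppose that this holds for $j-1$ and fails for $j$. Then $K_j\ge1$. Throughout $(s_{j-1},s_j]$ the algorithm is in stage $j$ and can balance. The number of failures retained in that interval is therefore at least
$$N(v_j^0-\gamma/4)\ge N(e_j-\gamma/2)\ge K_j,$$
which is a contradiction. If $s_j=\infty$, the same count shows that the stage ends at a finite time. Hence $Y\ne\dagger$, and the first assertion follows.

By Theorem 1, the total variation distance is at most $\eta_n+P(Y=\dagger\mid\text{pilots})$. Taking expectations proves the second assertion. \qedd

\section{Theorem 3 with Proof}

Call a realization of the pilots \emph{regular} if $\mathbb P_m$ is within $\gamma/2$ of $P$ on $\mathcal H$ and (\ref{quota}) holds. By Section S2, this has probability tending to one. Along any deterministic sequence of regular realizations, the following statements hold uniformly in $j$.
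\begin{enumerate}
\item[(R1)] $|K_j/N-v_j^0|\le2\gamma$, and $K_j\le N(v_j^0-3\gamma/4)$ whenever $K_j>0$.
\item[(R2)] $\sum_l|\mu_j(D_l)-P(T\ge t_j,Z\in D_l)|\le L(q+2)\gamma\to0$.
\item[(R3)] $P(t_{j-1}<T<t_j)$ and $P(T>t_k)$ are at most $1/k+L\gamma\to0$.
\end{enumerate}

\noindent\textbf{Lemma 2:} \emph{Assume A1 and A2. Along regular realizations, every sequence $\theta_n\in\tilde\Theta$ converges to $\theta_0$.}

\noindent\textbf{Proof:} Let $\Lambda_n$ accompany $\theta_n$ in (\ref{pre}). Put $\tau_n=\sup\{t\le\tau:\Lambda_n(t)\le1\}$. Take a subsequence along which $\theta_n\to\theta$, $\tau_n\to\tau'$, and $\Lambda_n(\cdot\wedge\tau_n)$ converges pointwise to a nondecreasing function $\Lambda^*\le1$.

By (\ref{pre}) and the Cauchy--Schwarz inequality, $\sum_l\sup_t|U_l|\to0$. Let $f$ be continuous, and approximate it by a function that is constant on cells. For $t\le\tau$ we obtain
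$$\mathbb P_mf(Z)\big[\delta1\{T\le t\wedge\tau_n\}-A(\Lambda_n(T\wedge t\wedge\tau_n),Z;\theta_n)\big]\to0.$$
We may replace $\mathbb P_m$ by $P$ here. Indeed, replacing $Z$ by a fixed point of its cell changes the integrand by $o(1)$ uniformly. A bounded monotone function of $T$ is a mixture of indicators of intervals, so regularity bounds the remaining error by $O(L\gamma)$. Passing to the limit and compensating the failure indicator gives
\begin{equation}\label{ident}
Ef(Z)A(\Lambda^*(T\wedge t),Z;\theta)=Ef(Z)A(\Lambda_0(T\wedge t\wedge\tau'),Z;\theta_0),\qquad t\le\tau.
\end{equation}

Take $f=1$. The right side is continuous in $t$. The increments of the left side are at least $c_0P(T\ge\tau)$ times those of $\Lambda^*$. Thus $\Lambda^*$ is continuous. Also $\Lambda_0(\tau')>0$: either $\tau'=\tau$, or $\Lambda^*(\tau)=1$ and both sides are positive at $t=\tau$.

Put $D_z(t)=A(\Lambda^*(t),z;\theta)-A(\Lambda_0(t),z;\theta_0)$. By (\ref{ident}), for almost every $z$,
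$$\int_0^tP(T\ge u\mid Z=z)\,dD_z(u)=0\quad\text{for all }t\le\tau'.$$
The integrand is positive by A1, so $D_z=0$ on $[0,\tau']$. Since $A$ is strictly increasing in $s$, $\Lambda^*$ is a function of $\Lambda_0$ there. Now A2 gives $\theta=\theta_0$. \qedd

\noindent\textbf{Lemma 3:} \emph{Assume A1--A3 and fix an admissible $\bar s$. Along regular realizations, let $J$ be the largest $j$ with $s_j<\bar s$. Suppose that $\tilde\theta\to\theta_0$ and $\theta_n\to\theta_0$. Then the reference process with parameter $\theta_n$ completes $J$ stages with probability tending to one, and}
$$\sqrt N(\hat\theta_J-\theta_n)\stackrel{D}{\longrightarrow}N\{0,I(\bar s)^{-1}\}.$$

\noindent\textbf{Proof:} All stage indices below are at most $J$.

\emph{Step 1: the stage boundaries.} On $[0,\bar s]$, the density $\int a\,d\nu_s$ of an observed failure is bounded below. By (R3), $\max_j(s_j-s_{j-1})\to0$ and $s_J\to\bar s$. By (R2), the masses of the $\mu_j$ are bounded below. Hence, on $[0,\bar s+1]\times\Theta$, the functions $a_j$ are bounded below and have bounded derivatives, uniformly in $j$ and $n$.

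By (\ref{sig}), $\sigma_j$ is obtained from $\sigma_{j-1}$ by following the equation $ds/dy=1/a_j(s;\theta)$ for time $v_j$. We have $\sigma_j(\theta_0,v^0)=s_j$, and $\sum_jv_j^0$ is bounded. Gronwall's inequality gives
\begin{equation}\label{lip}
\max_j|\sigma_j(\theta,v)-s_j|\le C_0\big(|\theta-\theta_0|+|v-v^0|_1\big)
\end{equation}
on the set $\mathcal N$ where $|\theta-\theta_0|+|v-v^0|_1\le c_0$. Here $|\cdot|_1$ is the $\ell^1$ norm, and $c_0$ is small enough to keep all solutions below $\bar s+1$.

By (R1), $|\bar v-v^0|_1\le2k\gamma\to0$. Thus $\max_j|\tilde\sigma_j-s_j|\to0$. Define $\rho_n=a(s,z;\tilde\theta)\mu_j(dz)\,ds$ for $s\in(\tilde\sigma_{j-1},\tilde\sigma_j]$. By (R2), the measure $\mu_j$ used at a fixed $s<\bar s$ converges weakly to $\nu_s$, unless $s$ is an atom of $\Lambda_0(T)$.

\emph{Step 2: $I_n\to I(\bar s)$.} In this step and the next, $\dot\ell$ and $B$ are evaluated at $\tilde\theta$ when used with $\rho_n$. Let $\Pi$ average a function, under $\rho_n$, over each rectangle $(\tilde\sigma_{j-1},\tilde\sigma_j]\times D_l$.

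Given $h$, put $x(s)=\int_0^sh$. Then $\partial_s(ax)=aBh$. So the derivative of $\log M_{jl}$, in the direction that moves $\theta$ by $u$ and each $\sigma_i$ by $x(\tilde\sigma_i)$, is the value of $\Pi(u'\dot\ell+Bh)$ on rectangle $(j,l)$. It follows that
\begin{equation}\label{ls}
u'I_nu=\min_h\|\Pi(u'\dot\ell+Bh)\|_{\rho_n}^2,\qquad u'H=\Pi(u'\dot\ell+Bh_n),
\end{equation}
where the minimizer $h_n$ can be taken constant on each stage. Inserting a fixed continuous $h$, and using that $\Pi$ is a contraction, gives $\limsup u'I_nu\le u'I(\bar s)u$.

For the reverse inequality, apply Jensen's inequality in $z$ and then Gronwall's inequality. With $\bar\kappa(s)$ the average of $\kappa$ at time $s$, which is bounded, we get
\begin{equation}\label{coer}
\|Bh\|_{\rho_n}^2\ge c_0\int_0^{\tilde\sigma_J}(x'+\bar\kappa x)^2ds\ge c_0\|h\|_2^2.
\end{equation}
If $h$ is constant on stages, the oscillation of $u'\dot\ell+Bh$ on every rectangle is at most $o(1)(1+\|h\|_2)$. Comparing $h_n$ with $h=0$ in (\ref{ls}) now shows that $\|h_n\|_2$ is bounded. Hence
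$$u'I_nu=\|u'\dot\ell+Bh_n\|_{\rho_n}^2+o(1).$$
Extend $h_n$ by zero. Along a subsequence it converges weakly in $L^2$ to some $h$, and its primitives converge uniformly. The last squared norm has the form $\int(f_{2n}h_n^2+f_{1n}h_n+f_{0n})\,ds$ with $f_{2n}\ge0$. By Step 1 the coefficients are bounded and converge almost everywhere. Weak lower semicontinuity gives
$$\liminf u'I_nu\ge\int_{s\le\bar s}(u'\dot\ell+Bh)^2d\rho\ge u'I(\bar s)u.$$

\emph{Step 3: the $H_{jl}$ are bounded.} Let $1_j$ be the indicator of a nonempty stage, $d_j$ its length, and $h_{nj}$ the value of $h_n$ on it. By (\ref{ls}), $u'H_{jl}=h_{nj}+O(1)$ on rectangles of positive mass. The normal equation $\int u'H\,B1_j\,d\rho_n=0$ gives
$$\int1_j\,u'H\,d\rho_n=-\int u'H\,\kappa\,\Big(\int_0^s1_j\Big)d\rho_n=O(d_j).$$
The stage has $\rho_n$-mass at least $c_0d_j$. So $h_{nj}=O(1)$, uniformly in $j$.

\emph{Step 4: expansion of $\Phi$.} Adjoin to the differential equation of Step 1 the equations
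$$d\Phi/dy=\sum_lH_{jl}\,a_{jl}(s;\theta)/a_j(s;\theta),\qquad d\theta/dy=0.$$
Then $\Phi(\theta,v)$ is a coordinate of a composition of flows, run for times $v_1,\dots,v_J$. By Step 3 the vector fields and their first two derivatives are uniformly bounded. The total time is bounded too. By Gronwall's inequality, the composition of any consecutive flows has bounded first and second derivatives in its starting point. Differentiating in $v_j$ inserts the $j$th vector field between two such compositions. Hence all first and second partial derivatives of $\Phi$ in $(\theta,v_1,\dots,v_J)$ are bounded on $\mathcal N$, uniformly in $n$.

The normal equations say that $\sum H_{jl}\,\partial_{\sigma_i}M_{jl}=0$ at $(\tilde\theta,\tilde\sigma)$. Therefore, for nonempty stages $j$,
\begin{equation}\label{orth}
\partial_{v_j}\Phi(\tilde\theta,\bar v)=0,\qquad\partial_\theta\Phi(\tilde\theta,\bar v)=I_n.
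\end{equation}

The stages of the reference process end at the times $\sigma_j(\theta_n,v)$, where the $Nv_j$ are independent gamma variables with shapes $K_j$ and unit scale, and $v_j=0$ for an empty stage. Thus $Ev_j=\bar v_j$, $\sum_j\mathrm{Var}(v_j)\le1/N$, and $|v-\bar v|_1=O_P\{(k/N)^{1/2}\}$. By (\ref{lip}), $\sigma_J\le\bar s+1$ with probability tending to one. Taylor's formula gives
$$\Phi(\theta_n,v)-\Phi(\theta_n,\bar v)=\sum_j\partial_{v_j}\Phi(\theta_n,\bar v)(v_j-\bar v_j)+O_P(k/N).$$
By (\ref{orth}), the nonrandom coefficients for nonempty stages are $O(|\theta_n-\tilde\theta|)$. So the sum has variance $o(1/N)$, and
\begin{equation}\label{phi}
\Phi(\theta_n,v)-\Phi(\theta_n,\bar v)=o_P(N^{-1/2}).
\end{equation}

\emph{Step 5: the limit law.} Let $W_n$ be $N^{-1/2}$ times the compensated sum of the values $H_{jl}$ over the points of the reference process, stopped at $\sigma_J\wedge(\bar s+1)$. Its jumps are $O(N^{-1/2})$. With probability tending to one, $W_n=\sqrt N\{S/N-\Phi(\theta_n,v)\}$ and its predictable variation is $\sum H_{jl}H_{jl}'M_{jl}(\theta_n,\sigma)$.

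The flow argument of Step 4, with $HH'$ in place of $H$, shows that this variation is $I_n+o_P(1)$. The martingale central limit theorem (Andersen et al., 1993, Theorem II.5.1) and (\ref{phi}) give
\begin{equation}\label{clt}
\sqrt N\{S/N-\Phi(\theta_n,\bar v)\}=W_n+o_P(1)\stackrel{D}{\longrightarrow}N\{0,I(\bar s)\}.
\end{equation}
By (\ref{orth}), the derivative of the map (\ref{newton}) has norm $O(|\theta-\tilde\theta|)$. With probability tending to one, that map therefore sends a small fixed ball about $\theta_0$ into itself, with Lipschitz constant at most $1/2$. Its fixed point $\theta^*$ is within $O(2^{-n})$ of $\hat\theta_J$ and satisfies
$$\theta^*-\theta_n=\{I(\bar s)^{-1}+o_P(1)\}\{S/N-\Phi(\theta_n,\bar v)\}.$$
The lemma follows from (\ref{clt}). \qedd

\noindent\textbf{Lemma 4:} \emph{Under A1 and A4, $I(\bar s)$ increases to $I^*$ over the admissible $\bar s$.}

\noindent\textbf{Proof:} Let $s^*$ be the supremum of the admissible values. If $s^*$ is admissible, then $I(s^*)=I^*$. Otherwise let $I\le I^*$ be the limit of $I(\bar s)$ as $\bar s\uparrow s^*$, and fix $u$.

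The bound (\ref{coer}) also holds for $\rho$ on each admissible interval. So the minimizers defining $u'I(\bar s)u$ exist and are bounded in $L^2$ on every fixed admissible interval. A diagonal weak limit $h$ satisfies $\int(u'\dot\ell+Bh)^2d\rho\le u'Iu$. Put $x(s)=\int_0^sh$.

In each case of A4, $\dot\ell\in L^2(\rho)$ and $\kappa$ is bounded. Use $h1_{[0,t]}$, approximated by bounded functions, in the definition of $I^*$. As $t\uparrow s^*$,
$$u'I^*u\le u'Iu+o(1)+2x(t)^2\int_{s>t}\kappa^2d\rho .$$
It remains to show that the last term tends to zero. In case (c), $\kappa=0$.

In case (a), $s^*<\infty$. Put $G(s)=P\{\Lambda_0(T)\ge s\}$. The marginal density of $\rho$ lies between two positive multiples of $G$. Thus $f=x'+\bar\kappa x$ satisfies $\int f^2G\,ds<\infty$. Gronwall's inequality and the monotonicity of $G$ give $x(t)^2\le C_0(\int_0^t|f|)^2\le C_0/G(t)$. Since $\rho(s>t)\le C_0G(t)(s^*-t)$, the claim follows.

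In case (b), $s^*=\infty$. Both $a(s,z)$ and the density of $\rho$ with respect to $ds\,P(Z\in dz)$ lie between positive multiples of $e^{-r(z)s}$. Call $z$ \emph{typical} if $r(z)\ge r_*$ and
$$\epsilon_z(t)^2=\int_t^\infty(Bh)^2e^{-r(z)s}ds$$
is finite at $t=0$. Almost every $z$ is typical. For such $z$, the identity $\partial_s(ax)=aBh$ and the Cauchy--Schwarz inequality show that $a(t,z)x(t)$ has a limit $y_z$, and that
$$|a(t,z)x(t)-y_z|\le C_0\epsilon_z(t)e^{-r(z)t/2}.$$
So $x(t)=O(e^{r(z)t})$ for every typical $z$, and this order is exact when $y_z\ne0$.

If $r(z)>r_*$, some typical point has a smaller relative risk, and hence $y_z=0$. Apply this to a typical point with $r_*<r\le2r_*$. We get $x(t)=o(e^{r_*t})$, so $y_z=0$ for every typical $z$. Finally,
$$x(t)^2\rho(s>t)\le C_0E\{x(t)^2e^{-r(Z)t}\}\le C_0E\epsilon_Z(t)^2\to0.$$
This proves the lemma. \qedd

\noindent\textbf{Proof of Theorem 3:} (i) At the true parameters, each $U_l$ is a martingale on the $s$ scale. Its terminal variance is $m^{-2}$ times the expected number of first-pilot failures in $D_l$. Doob's inequality gives $E\sum_l\sup_tU_l^2\le4/m$. By Markov's inequality, $P(\theta_0\notin\tilde\Theta)\le\alpha/k$.

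Condition on pilots for which $\theta_0\in\tilde\Theta$ and $\Delta_{\hat J}<\infty$. The tail probabilities in (\ref{width}) are right-continuous in $\Delta$, so the inequality there holds at $\Delta_{\hat J}$. By Theorem 1, the conditional probability of missing $c'\theta_0$ is at most $\alpha-\alpha/k$. This proves (i).

(ii) With probability tending to one, the pilots are regular, $\tilde\Theta$ is nonempty and $Y\ne\dagger$. Fix an admissible $\bar s$ and $z'>z_{\alpha/2}$. Put $\Delta=z'\{c'I(\bar s)^{-1}c/N\}^{1/2}$, and take $J$ as in Lemma 3.

By Lemma 2, we may apply Lemma 3 to every sequence of such pilots and every choice of $\theta_n\in\tilde\Theta$. The supremum in (\ref{width}) therefore has upper limit at most $P\{|N(0,1)|>z'\}<\alpha$. Since $\alpha/k+\eta_n\to0$, eventually $\Delta_{\hat J}\le\Delta_J\le\Delta$. Now $N/n\to1$, and $z'$ and $\bar s$ were arbitrary. This proves (ii).

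Part (iii) follows from Lemma 4. \qedd

\section{Theorem 4 with Proof}

Work along regular realizations, under the reference process at $\theta_0$. Let $i_n$ be the variance in the theorem. In the cure model,
\begin{equation}\label{dom}
a\le C_0e^{-c_0s},\qquad|\dot\ell|\le C_0(1+s),\qquad|\kappa|\le C_0.
\end{equation}
These bounds justify the differentiations under the integral below. By (R1) and Chebyshev's inequality, the gamma variables in Step 4 of Lemma 3 satisfy $v_j<v_j^0$ for all nonempty stages, with probability at least $1-C_0/(N\gamma^2)\to1$. On this event each stage $j$ ends at a finite time no later than $s_j$, and $Y\ne\dagger$.

\noindent\textbf{Upper bound.} Fix a bounded $h$, and put $x(s)=\int_0^sh$. For small $\epsilon$, consider the process with intensities
$$Na_{jl}(s+\epsilon x(s);\theta_0+\epsilon u)\{1+\epsilon h(s)\}.$$
It is a deterministic time change of the reference process at $\theta_0+\epsilon u$. Its marks therefore have law $Q_{\theta_0+\epsilon u}$. The marks carry no more information about $\epsilon$ than the whole process does. Applying the Cauchy--Schwarz inequality within each cell, we get
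$$u'i_nu/N\le E\int\!\!\int(u'\dot\ell+Bh)^2a\,d\mu_{j}\,ds,$$
where $j$ is the current stage and the time integral runs until the last stage ends.

On the event above, $s\le s_j$ during stage $j$, so $\mu_j\le\mathbb P_m\{\Lambda_0(T)\ge s,Z\in\cdot\}$. The latter measure converges weakly to $\nu_s$. By (\ref{dom}) and dominated convergence, the right side has upper limit at most $\int(u'\dot\ell+Bh)^2d\rho$. Minimizing over $h$ gives $\limsup u'i_nu/N\le u'I^*u$.

\noindent\textbf{Lower bound.} Use Lemma 3 with $\tilde\theta=\theta_n=\theta_0$. Let $\sqrt N\,\Xi_n$ be the score for $\theta$ of the whole reference process. Then $\Xi_n$ is bounded in $L^2$, and $i_n/N=\mathrm{Var}\{E(\Xi_n\mid Y)\}$.

The predictable variation of $W_n$ and its predictable covariation with $\Xi_n$ are bounded. With probability tending to one, the covariation equals $\sum H_{jl}\,\partial_\theta M_{jl}(\theta_0,\sigma)'$. By the flow argument and the normal equations, this is $I_n+o_P(1)$. Hence both $\mathrm{Var}(W_n)$ and $\mathrm{Cov}(W_n,\Xi_n)$ tend to $I(\bar s)$.

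By (\ref{clt}) and $Q_{\theta_0}(\dagger)\to0$, $W_n$ differs from a function of $Y$ by $o_P(1)$. It has bounded fourth moments, since its jumps and predictable variation are bounded. Truncating that function of $Y$ shows that $W_n-E(W_n\mid Y)\to0$ in $L^2$. Therefore
$$\mathrm{Cov}\{W_n,E(\Xi_n\mid Y)\}\to I(\bar s).$$
The Cauchy--Schwarz inequality gives $\liminf u'i_nu/N\ge u'I(\bar s)u$. Lemma 4 and $N/n\to1$ complete the proof. \qedd

\section{Verification of the Conditions for the Cox PH Cure Model}

\noindent\textbf{M1 and M2.} M1 is clear from (\ref{cure}). For complex $z$ within $\xi$ of the cube, put $y=rs-b'W$. If $\xi$ is small, then $\mathrm{Re}\,y\ge c_0s-C_0$. When $\mathrm{Re}\,y\le1$, $s$ is bounded. A further reduction of $\xi$ then ensures $|\mathrm{Im}\,y|\le1$, so that $|1+e^y|\ge1$. When $\mathrm{Re}\,y>1$, we have $|1+e^y|\ge e^{\mathrm{Re}\,y}/2$. Thus $a$ is holomorphic with $|a|\le C_0e^{-c_0s}$, which gives M2.

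In the Cox model, $\bar a$ is constant and $e^{-A}\le e^{-c_0s}$. In the proportional odds model, both $\bar a$ and $e^{-A}$ are $O\{1/(1+s)\}$. So M1 and M2 hold for these models too.

Now assume A1, that $\theta_0$ is interior, that $\mathrm{Var}(Z)$ is nonsingular, and that $\beta_0\ne0$. Then $r_0=e^{\beta_0'Z}$ is not constant.

\noindent\textbf{A2.} The identity in A2 reads $\pi(1-e^{-r\chi(s)})=\pi_0(1-e^{-r_0s})$. Solving for $\chi$ near zero and differentiating gives
$$\frac1{\chi'(s)}=\frac r{r_0}\Big\{1+\Big(\frac\pi{\pi_0}-1\Big)e^{r_0s}\Big\}.$$
The left side does not depend on $Z$. Exponentials with distinct rates are linearly independent, so $\pi=\pi_0$ and $r/r_0$ is constant, almost surely. Since $\mathrm{Var}(Z)$ is nonsingular, $\theta=\theta_0$.

\noindent\textbf{A3.} Suppose that $u'I(\Lambda_0(\tau))u=0$, with $u=(u_b,u_\beta)$. The infimum is attained in $L^2$, by (\ref{coer}) for $\rho$. So $u'\dot\ell+Bh=0$ almost everywhere for some $h$. Multiply by $a$ and integrate in $s$. By A1, for almost every $Z$ and all $s\le\Lambda_0(\tau)$,
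$$\int_0^sh=-\frac{u'\partial_\theta A}{a}=-\frac{(1-\pi_0)\,u_b'W}{r_0}\,(e^{r_0s}-1)-(u_\beta'Z)\,s.$$
The left side again does not depend on $Z$. Linear independence shows that $u_b'W=0$ and that $u_\beta'Z$ is constant, almost surely. Hence $u=0$. \qedd

\end{document}
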